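# Optimal Constraint Violation for Stochastic Continuum-armed Bandit with Noiseless Long-term Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning and networking problems ask us to maximize a noisy nonconvex reward under long-term constraints whose values are measured exactly. For this problem, Shi and Eryilmaz (2022) obtained regret $\tilde O(T^{3/4}\gamma_{\sqrt T})$ and constraint violation (CV) $\tilde O(\sqrt T)$, where $\gamma_T$ is the information gain. Later methods reduced the regret to $\tilde O(\gamma_T\sqrt T)$, but without Slater's condition their CV bounds remain at least of order $\sqrt T$. We propose a method with regret $O(\sqrt{T\gamma_T\log T})$ against the best randomized policy. Its CV is $O(1)$ for the squared exponential kernel and for Matérn kernels of smoothness $\nu>d$, and $O(T^{1-\nu/d})$ for $\nu<d$. The CV bound holds on every time window and every sample path, without Slater's condition. A second method competes with the best fixed decision and attains these rates without cancellation between rounds, including $O(1)$ at $\nu=d$. Finally, we prove matching lower bounds on the CV and on the extra regret needed to make it zero.

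## 1 Introduction

In a stochastic continuum-armed bandit, a player picks a point $x_t$ from a compact set $\mathcal X\subset\mathbb R^d$ in each of $T$ rounds and receives a noisy value of an unknown function $f$. The player is judged by the regret, which is the total reward lost relative to the best decision.

The Bayesian approach assumes that $f$ lies in a Reproducing Kernel Hilbert Space (RKHS) and estimates it by Gaussian process regression. GP-UCB (Srinivas et al., 2010) and IGP-UCB (Chowdhury and Gopalan, 2017) have regret $\tilde O(\gamma_T\sqrt T)$, and elimination methods improve this to $\tilde O(\sqrt{T\gamma_T})$ (Valko et al., 2013; Camilleri et al., 2021). Ma and Scarlett (2026) proved a lower bound of $\Omega(\sqrt{T\gamma_T/\log T})$ for every nonconstant continuous kernel.

Shi and Eryilmaz (2022) added long-term constraints $\sum_{t\le T}\mathbf g(x_t)\preceq0$, where $\mathbf g=(g_1,\dots,g_m)$ is also unknown and nonconvex. Their main theorem treats noisy rewards and noiseless constraint observations. For $T=LS$, it gives regret $\tilde O(L\sqrt S\gamma_S)$ and CV $\tilde O(S)$, so improving either bound worsens the other.

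We show that both metrics can be brought to their limits together. The best possible order of the CV turns out to be

$$\omega_T=\begin{cases}T^{1-\nu/d}&\text{for a Matérn constraint kernel with }\nu<d,\\ 1&\text{for a Matérn kernel with }\nu\ge d\text{, or a squared exponential (SE) kernel.}\end{cases}$$

Our contributions are the following.

- We give a learner that outputs a distribution satisfying prescribed linear constraints. We then observe that turning each such distribution into a decision immediately can cause a CV of $\sqrt T$ (Section 4).
- To avoid this, our first method runs $m+1$ learners and rounds their distributions jointly. It has near-optimal regret against the best randomized policy. Its CV on every time window is $O(\omega_T)$, apart from a factor $\log T$ at $\nu=d$ (Section 5).
- Given a Slater margin $\rho$, the same method has zero CV with probability one. The extra regret is $O(\omega_T/\rho)$, with the same exception (Section 5.2).
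- Against the best fixed decision, our second method bounds the sum of the positive violations by $O(\omega_T)$ for every $\nu$ (Section 6).
- We prove that neither $\omega_T$ nor $\omega_T/\rho$ can be improved (Section 7).

### 1.1 Related Works

#### 1.1.1 Bandits with Long-term Constraints

| | Regret | CV | Benchmark | Slater |
|---|---|---|---|---|
| Shi and Eryilmaz (2022) | $\tilde O(T^{3/4}\gamma_{\sqrt T})$ | $\tilde O(\sqrt T)$ | Fixed | No |
| Zhou and Ji (2022) | $\tilde O(\gamma_T\sqrt T)$ | $\tilde O(\gamma_T\sqrt T)$, or $0$ by tightening | Randomized | Yes |
| Guo et al. (2023); Xu et al. (2023) | $\tilde O(\gamma_T\sqrt T)$ | $\tilde O(\gamma_T\sqrt T)$, hard | Fixed | No |
| Theorem 1 | $O(\sqrt{T\gamma_T\log T})$ | $O(\omega_T)$ on all windows¹ | Randomized | No |
| Theorem 2 | $O(\sqrt{T\gamma_T\log T})$ | $O(\omega_T)$, hard | Fixed | No |
| Theorem 3 | Any sublinear | $\Omega(\omega_T)$ | Fixed | No |

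Table 1: Results for SE and Matérn kernels. "Hard" means that slack in one round cannot offset violation in another. The earlier CV bounds hold with high probability, while ours hold on every sample path. (¹ $O(\log T)$ if $\nu=d$.)

The works in the second and third rows also allow noisy constraints, which we do not study. Xu et al. (2023) play only points whose lower confidence bounds are feasible, and our second method borrows this rule. That rule cannot compete with randomized policies, which may use infeasible points on purpose.

For finitely many arms, Flajolet and Jaillet (2015) use load balancing to exploit deterministic resource consumption, and Sankararaman and Slivkins (2018) use dependent rounding within a round. We know of no earlier method for a continuum of arms with unknown nonconvex constraints that has bounded CV against the randomized benchmark without Slater's condition.

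#### 1.1.2 Noiseless Bayesian Optimization

Without constraints and without any noise, the optimal cumulative regret has order $\omega_T$. Iwazaki (2025) proved the upper bound up to logarithmic factors, and the lower bound construction goes back to Bull (2011). Liu (2026) removed the last logarithm at $\nu=d$. That proof uses two facts: each query maximizes the UCB score, and the gap function is nonnegative. Neither holds here, because our queries follow a different, noisy function and a constraint changes sign. We combine Liu's bounded-overlap idea with a counting lemma for arbitrary sequences.

## 2 Preliminaries on Bayesian Approaches

Let $k_f$ and $k_g$ be continuous kernels on $\mathcal X$ whose diagonals are at most one. Write $\phi(x)=k_f(x,\cdot)$ and $\phi_g(x)=k_g(x,\cdot)$. The information gain of $k_f$, truncated below for convenience, is

$$\gamma_T=\max\Big\{1,\ \max_{x_1,\dots,x_T}\tfrac12\log\det\big(I+[k_f(x_s,x_t)]_{s,t}\big)\Big\},$$

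and $\gamma^g_T$ is the same quantity for $k_g$. Statements about SE and Matérn kernels assume $\mathcal X\subseteq[0,1]^d$, and $\nu$ always denotes the smoothness of $k_g$.

Suppose that $\|g_j\|_{k_g}\le G$ and that $\mathbf g$ has been observed on a finite set $D$. Let $P_D$ be the orthogonal projection onto the span of $\{\phi_g(x):x\in D\}$. The noiseless posterior mean is $\mu_{D,j}=P_Dg_j$, which is determined by the observations. The posterior standard deviation is $\sigma_D(x)=\|(I-P_D)\phi_g(x)\|$, which decreases as $D$ grows. By Cauchy–Schwarz, $|g_j-\mu_{D,j}|\le G\sigma_D$. Hence the continuous functions $\ell_{D,j}=\max\{-G,\ \mu_{D,j}-G\sigma_D\}$ satisfy

$$-G\le\ell_{D,j}\le g_j\le G,\qquad g_j\le\ell_{D,j}+2G\sigma_D.\tag{1}$$

We stack them into a vector $\boldsymbol\ell_D$. For a sequence $x_1,x_2,\dots$, put $\sigma_{t-1}=\sigma_{\{x_1,\dots,x_{t-1}\}}$, and define

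$$W_T=\sup_{x_1,\dots,x_T}\sum_{t=1}^T\sigma_{t-1}(x_t).$$

**Lemma 1.** *We have $W_T=O(\sum_{n\le T}n^{-s})$ in each of the following cases:*

1. *$\gamma_n^g=O(n^\beta)$ for some $\beta\in(0,1)$, with $s=(1-\beta)/(2\beta)$.*
2. *$k_g$ is a Matérn kernel, with $s=\nu/d$.*

This lemma is essentially known. Part 1 follows the idea of Iwazaki (2025). Part 2 is recorded by Liu (2026), who credits it to Vazquez and Petit. We include a proof in Section B of the Supplementary Material.

## 3 Problem Setup

In round $t$, the player chooses $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\varepsilon_t$ together with the exact vector $\mathbf g(x_t)$. For a distribution $\pi$, we write $\pi(u)$ for the mean of a function $u$ under $\pi$.

**Assumption 1.** *Given the past, including $x_t$ and the player's random choices, $\varepsilon_t$ has mean zero and variance at most $R^2$.*

**Assumption 2.** *$\|f\|_{k_f}\le B$ and $\|g_j\|_{k_g}\le G$ for all $j$. Some distribution $\pi$ on $\mathcal X$ satisfies $\pi(\mathbf g)\preceq0$.*

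The kernels and the numbers $B,G>0$, $R$ and $T$ are known. Constants in $O(\cdot)$ may depend on everything except $T$ and the instance $(f,\mathbf g)$.

Let $\pi^*$ maximize $\pi(f)$ subject to $\pi(\mathbf g)\preceq0$. By compactness and Carathéodory's theorem, it exists and can be taken finitely supported. When a feasible point exists, let $x^*$ be a best one. The regrets against the fixed and the randomized benchmark are

$$R_T=\sum_{t=1}^T[f(x^*)-f(x_t)],\qquad \bar R_T=\sum_{t=1}^T[\pi^*(f)-f(x_t)].$$

Clearly $R_T\le\bar R_T$. In fact, $T\pi^*(f)$ is at least the reward of every sequence that satisfies the long-term constraints. We use three notions of CV:

$$V_T=\Big\|\Big[\sum_{t=1}^T\mathbf g(x_t)\Big]^+\Big\|_2,\quad V_T^{\rm win}=\max_j\max_{s\le t\le T}\Big[\sum_{r=s}^tg_j(x_r)\Big]^+,\quad V_T^{\rm hard}=\max_j\sum_{t=1}^T[g_j(x_t)]^+.$$

Shi and Eryilmaz use $R_T$ and $V_T$. These are the weakest of the metrics, since $V_T\le\sqrt m\,V_T^{\rm win}\le\sqrt m\,V_T^{\rm hard}$.

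**Energy budget example.** Let $g$ be a server's energy use minus its supply per round. Then $V_T^{\rm win}$ is the capacity of the smallest initially full battery that sustains the run. Suppose the server has a fast mode with $(f,g)=(1,1)$ and a sleep mode with $(f,g)=(0,-1)$. The best fixed decision earns $0$, whereas alternating earns $1/2$ per round with $V_T^{\rm win}=1$. So the two benchmarks can differ by $\Omega(T)$, and $\bar R_T$ and $V_T^{\rm hard}$ cannot both be sublinear in general.

**Remark 1.** The norm bounds in Assumption 2 are the usual ones in the later works of Table 1. Shi and Eryilmaz instead bound the norm of $f-\sum_j\kappa_j(\psi(g_j)-1)$ for a penalty $\psi$ and the multipliers $\kappa$ met during their run. The two assumptions are not formally comparable. However, if theirs holds in one RKHS for $m+1$ affinely independent multiplier vectors, then $f$ and each $\psi(g_j)-1$ lie in that RKHS. Our upper bounds then apply with these penalties as the constraints. This controls the original CV, because their example penalties satisfy $\psi(v)-1\ge c[v]^+$ for some $c>0$.

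## 4 Generic Sampling Approach

A natural way to compete with $\pi^*$ is to maintain a distribution that appears feasible and to draw decisions from it. We first describe a learner for such distributions.

Let $\alpha=6\sqrt{\gamma_T/T}$. Let $Z\subseteq\mathcal X$ be a maximal set with $\|\phi(z)-\phi(z')\|>\alpha$ for all distinct $z,z'\in Z$, and put $N=|Z|$. By maximality, every $x\in\mathcal X$ occurs in a pair of the compact set

$$\mathcal Y=\{(x,z)\in\mathcal X\times Z:\ \|\phi(x)-\phi(z)\|\le\alpha\}.$$

The learner keeps weights on $Z$ only, but its decisions range over all of $\mathcal X$. The constraints are therefore never discretized. For $\pi$ on $\mathcal Y$, the mean $\pi(u)$ refers to the coordinate $x$.

**Lemma 2.** *We have $\log N\le3\gamma_T$. If $\phi$ is Hölder continuous, as it is for SE and Matérn kernels, then also $\log N=O(\log T)$.*

Put $\bar B=\sqrt{B^2+R^2}$ and $h(v)=v+\sqrt{1+v^2}$.

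---
**Algorithm 1** Projected Exponential Weights($\eta$)

*State:* a distribution $w$ on $Z$, initially uniform.

*Propose*($\mathbf c$), for a continuous $\mathbf c:\mathcal X\to\mathbb R^m$:

1. Among the distributions $\pi$ on $\mathcal Y$ with $\pi(\mathbf c)\preceq0$, return one whose $Z$-marginal $p$ minimizes $\mathrm{KL}(p\|w)$ and that has at most $N+m$ atoms. Store $\pi$ and $p$.

*Update*($x,y$):

1. Set $A=I/T+\pi(\phi\otimes\phi)$. For each $z\in Z$, compute
$$\hat f(z)=y\langle\phi(z),A^{-1}\phi(x)\rangle,\quad s(z)=\langle\phi(z),A^{-1}\phi(z)\rangle,\quad \xi(z)=\eta B\sqrt{s(z)/T}+\tfrac12\eta^2\bar B^2s(z).$$
2. Set $M(z)=(1+2\xi(z))\,h(\eta\hat f(z))$ if $\xi(z)\le1$, and $M(z)=2$ otherwise.
3. Set $w(z)=p(z)M(z)/p(M)$.
---

We assume that Propose is solved exactly and that all ties are broken by fixed measurable rules.

The algorithm is assembled from known ideas. Kernel exponential weights appear in Chatterji et al. (2019), Iwazaki (2026) and Zhang et al. (2026). The optimistic correction follows Bartlett et al. (2008), and the robust transformation follows Catoni (2012) and Camilleri et al. (2021). Stradi et al. (2024) project onto optimistic feasible sets. What we need from the combination is a guarantee that holds at all times without forced exploration.

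**Lemma 3.** *Fix a finitely supported distribution $\pi^\circ$ on $\mathcal X$, a filtration $(\mathcal G_n)$, and $0<\eta\le1/(2\bar B)$. Suppose that in each step $n$ of Algorithm 1:*

- *the input $\mathbf c_n$ is $\mathcal G_n$-measurable and $\pi^\circ(\mathbf c_n)\preceq0$;*
- *$(x_n,y_n)$ is $\mathcal G_{n+1}$-measurable, and the law of $x_n$ given $\mathcal G_n$ is the $\mathcal X$-marginal of the proposal $\pi_n$;*
- *$\mathbb E[y_n\mid\mathcal G_n,x_n]=f(x_n)$ and $\mathbb E[y_n^2\mid\mathcal G_n,x_n]\le\bar B^2$.*

*Then all proposals exist. With probability at least $1-3\delta'$, simultaneously for all $n$,*

$$\sum_{r=1}^n[\pi^\circ(f)-f(x_r)]\le\frac{\log N+3\log(1/\delta')}{\eta}+n\Big(181\eta\bar B^2\gamma_T+59B\sqrt{\gamma_T/T}\Big).$$

Lemmas 2 and 3 are proved in Section A.1. For $K$ copies of the learner and $\delta\in(0,1)$, we will use

$$\Lambda_K=\log N+3\log\frac{3K}\delta,\quad \eta_K=\frac1{\bar B}\min\Big\{\frac12,\sqrt{\frac{K\Lambda_K}{181T\gamma_T}}\Big\},\quad \Phi_K=60\bar B\sqrt{KT\gamma_T\Lambda_K}.$$

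It remains to turn distributions into decisions. Independent draws make $\sum_t\mathbf g(x_t)$ fluctuate on the scale $\sqrt T$. A classical argument from vector balancing (Spencer, 1977) shows that no rule handling one distribution at a time does better in general.

**Proposition 1.** *There are known constraints with $m=4$ and an adaptive choice of distributions $\pi_t$ with $\pi_t(\mathbf g)=0$ such that every rule that picks $x_t$ from the support of $\pi_t$ has $V_T=\sqrt T$.*

*Proof.* Let $\mathcal X$ be the unit circle and $\mathbf g(x)=(x,-x)\in\mathbb R^4$. Let $\pi_t$ be uniform on two opposite unit vectors orthogonal to $\sum_{r<t}x_r$. Then $V_T^2=\|\sum_{t\le T}x_t\|^2=T$. □

The next section removes this obstacle by holding several distributions at once.

## 5 Randomized Benchmark

Algorithm 2 keeps one pending proposal from each of $m+1$ learners. While none of them is a point mass, they have at least $m+1$ degrees of freedom in total, and there are only $m$ constraints. They can therefore be perturbed at random without changing their combined estimated cost. We repeat this until one becomes a point mass, and we play that point.

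---
**Algorithm 2** Balanced Sampling with Noiseless Constraints($\theta$)

1. Create $m+1$ copies of Algorithm 1 with $\eta=\eta_{m+1}$, and set $D=\emptyset$. For each copy $i$, set $\boldsymbol\ell^i=\boldsymbol\ell_D$ and $q^i=\text{Propose}_i(\boldsymbol\ell^i+\theta\mathbf 1)$. Write $q=(q^1,\dots,q^{m+1})$.
2. For $t=1,\dots,T$, perform Steps 3–5.
3. While no $q^i$ is a point mass:
   - Find a nonzero $v=(v^1,\dots,v^{m+1})$ with $\sum_iv^i(\boldsymbol\ell^i)=0$, where each $v^i$ is a signed measure of total mass zero on the support of $q^i$.
   - Let $a,b>0$ be the largest numbers with $q+av\ge0$ and $q-bv\ge0$.
   - Replace $q$ by $q+av$ with probability $b/(a+b)$, and by $q-bv$ otherwise.
4. Let $i=i_t$ be the first copy whose $q^i$ is a point mass, say at $(x_t,z_t)$. Play $x_t$, observe $y_t$ and $\mathbf g(x_t)$, and add $x_t$ to $D$.
5. For this copy only, call $\text{Update}_i(x_t,y_t)$, set $\boldsymbol\ell^i=\boldsymbol\ell_D$, and set $q^i=\text{Propose}_i(\boldsymbol\ell^i+\theta\mathbf 1)$.
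---

Step 3 changes only the working distributions $q^i$. Each learner is updated with the proposal it originally stored.

The step is the null-space rounding of Beck and Fiala (1981) and Bárány and Grinberg (1981), in the unbiased form known in survey sampling as the cube method (Deville and Tillé, 2004; Chauvet and Tillé, 2006). Parallel copies are a standard device for delayed feedback (Joulani et al., 2013). We use the copies to create the buffer that the rounding needs, while each copy still sees an ordinary bandit problem.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 with $\theta=0$ satisfies*

$$\bar R_T\le\Phi_{m+1}=60\bar B\sqrt{(m+1)T\gamma_T\Big(\log N+3\log\frac{3(m+1)}\delta\Big)}$$

*with probability at least $1-\delta$. On every sample path,*

$$V_T^{\rm win}\le U_T:=2mG+2(m+1)GW_T.$$

*Proof.* Given in Section A of the Supplementary Material. □

**Remark 2.** The CV bound uses no assumption on the rewards. The regret bound uses Algorithm 1 only through Lemma 3, so any learner with a guarantee of that form can replace it.

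### 5.1 Choice of Kernels

By Lemma 2, the regret is $O(\gamma_T\sqrt T)$ for every continuous kernel, and $O(\sqrt{T\gamma_T\log T})$ when $\phi$ is Hölder continuous. The latter matches the general upper bound that Ma and Scarlett (2026) give for the problem *without* constraints. Lemma 1 then yields the following CV bounds. For the SE kernel we use $\gamma_T^g=O(\log^{d+1}T)$ (Srinivas et al., 2010).

| Constraint kernel | $V_T^{\rm win}$ |
|---|---|
| SE, or any kernel with $\gamma_T^g=O(T^\beta)$ for some $\beta<1/3$ | $O(1)$ |
| Matérn, $\nu>d$ | $O(1)$ |
| Matérn, $\nu=d$ | $O(\log T)$ |
| Matérn, $\nu<d$ | $O(T^{1-\nu/d})$ |
| Any kernel with $\gamma_T^g=O(\sqrt T)$ | $O(\sqrt T)$ |

The regret bound of Shi and Eryilmaz is sublinear only when the information gain is $o(\sqrt T)$. For a common kernel in that regime, Theorem 1 thus improves both of their entries in Table 1.

### 5.2 Impact of $\theta$

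A positive $\theta$ tightens the constraints. Because our CV bound is deterministic, a small tightening removes the violation entirely.

**Corollary 1.** *Suppose in addition that some distribution $\pi^0$ satisfies $\pi^0(\mathbf g)\preceq-\rho\mathbf 1$, where $\rho\ge U_T/T$. With $\theta=U_T/T$, Algorithm 2 has $V_T=0$ and $V_T^{\rm win}\le U_T$ on every sample path. With probability at least $1-\delta$,*

$$\bar R_T\le\Phi_{m+1}+2BU_T/\rho.$$

*Proof.* Given in Section A of the Supplementary Material. □

The value of $\rho$ is not an input, and $U_T$ may be replaced throughout by any upper bound on it. For SE kernels, zero CV leaves the order of the regret unchanged even when the margin is as small as $T^{-1/2}$.

## 6 Fixed Benchmark

Against $x^*$ there is no reason to play a point known to be infeasible. One learner then suffices, and we can control the hard CV.

**Assumption 3.** *Some $x\in\mathcal X$ satisfies $\mathbf g(x)\preceq0$.*

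---
**Algorithm 3** Restricted Sampling with Noiseless Constraints

1. Create one copy of Algorithm 1 with $\eta=\eta_1$, and set $D=\emptyset$.
2. For $t=1,\dots,T$: draw $(x_t,z_t)$ from $\text{Propose}([\boldsymbol\ell_D]^+)$, play $x_t$, add it to $D$, and call $\text{Update}(x_t,y_t)$.
---

**Theorem 2.** *Under Assumptions 1–3, Algorithm 3 has $R_T\le\Phi_1$ with probability at least $1-\delta$, and $V_T^{\rm hard}\le2GW_T$ on every sample path. If $k_g$ is an SE kernel or a Matérn kernel of any smoothness, including $\nu=d$, then on every sample path*

$$V_T^{\rm hard}\le CG\,\omega_T,$$

*where $C$ depends only on $k_g$ and $d$.*

*Proof.* Given in Section B of the Supplementary Material. □

None of these bounds depends on $m$. The bound $2GW_T$ could also be obtained by inserting noiseless confidence bounds into the method of Xu et al. (2023), with regret $\tilde O(\gamma_T\sqrt T)$. Theorem 2 adds the near-optimal regret and the constant bound at $\nu=d$, which Lemma 1 does not give.

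## 7 Lower Bounds

Let $\mathcal X=[0,1]^d$ and $m=1$, and let the noise be i.i.d. Gaussian. Let $k_f$ and $k_g$ be both SE or both Matérn, possibly with different parameters. For $\rho\ge0$, let $\mathcal I_\rho$ be the set of instances that satisfy Assumption 2 and $\min g\le-\rho$. For a possibly randomized algorithm, put

$$\mathsf R=\sup_{\mathcal I_\rho}\mathbb E R_T,\qquad \mathsf V=\sup_{\mathcal I_\rho}\mathbb E V_T.$$

**Theorem 3.** *There are $c,C,\rho_0>0$, depending only on the kernels, $d$, $B$ and $G$, such that the following holds for all $T\ge1$ and $\rho\in[0,\rho_0]$. Every algorithm with $\mathsf R\le cT$ satisfies*

$$\mathsf V+C\rho\,\mathsf R\ge c\,\omega_T.$$

*Proof.* Given in Section C of the Supplementary Material. □

The theorem concerns the weakest metrics, so it also limits the stronger ones. Taking $\rho=0$ shows that the CV of Theorem 2 is optimal up to a constant for every $\nu$, and that of Theorem 1 for every $\nu\ne d$. Both are optimal for SE kernels. Taking $\mathsf V=0$ gives $\mathsf R=\Omega(\min\{T,\omega_T/\rho\})$. Hence the extra term in Corollary 1 also has the optimal order, except possibly at $\nu=d$.

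## 8 Conclusion

We determined the optimal order of the CV for continuum-armed bandits with noisy rewards and noiseless long-term constraints under SE and Matérn kernels. It is attained together with regret that is optimal up to logarithmic factors. Joint rounding of $m+1$ learners extends the guarantee to the randomized benchmark and to all time windows, without Slater's condition.

Some questions remain open. Against the randomized benchmark, our CV bounds differ by a factor $\log T$ at $\nu=d$, and we do not know the best dependence on $m$. We also make no claim about the running time of Propose.

# Supplementary Material

## A Proof of Theorem 1 and Corollary 1

### A.1 Analysis of the Learner

Write $\|u\|_A^2=\langle u,Au\rangle$. For any sequence $x_1,\dots,x_T$, put $H_t=I+\sum_{r\le t}\phi(x_r)\otimes\phi(x_r)$. The matrix determinant lemma gives $\sum_t\log(1+\|\phi(x_t)\|^2_{H_{t-1}^{-1}})=\log\det H_T\le2\gamma_T$. Since $u\le\log(1+u)/\log2$ on $[0,1]$,

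$$\sum_{t=1}^T\|\phi(x_t)\|^2_{H_{t-1}^{-1}}\le3\gamma_T.\tag{2}$$

Now draw the $x_t$ i.i.d. from a finitely supported $\pi$, and let $A=I/T+\pi(\phi\otimes\phi)$. The map $H\mapsto\langle u,H^{-1}u\rangle$ is convex and decreasing, and $\mathbb EH_{t-1}\preceq TA$. Each term of (2) therefore has mean at least $\pi(\|\phi\|^2_{A^{-1}})/T$, so

$$\pi(\|\phi\|^2_{A^{-1}})\le3\gamma_T.\tag{3}$$

**Proof of Lemma 2.** Choose each $x_t$ to maximize $\|\phi(x)\|_{H_{t-1}^{-1}}$. By (2), every $x$ satisfies $\|\phi(x)\|^2_{H_T^{-1}}\le r^2$, where $r^2=3\gamma_T/T=\alpha^2/12$.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $H_T$ that are at least $2$, and let $P$ project onto the span of their eigenvectors. Then $\|(I-P)\phi(x)\|^2\le2r^2$, and $P\phi(x)$ lies in the ellipsoid $\mathcal E$ with semi-axes $r\sqrt{\lambda_i}$. For distinct $z,z'\in Z$,

$$\|P\phi(z)-P\phi(z')\|^2>12r^2-8r^2=4r^2.$$

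The $n$-dimensional balls of radius $r$ around the points $P\phi(z)$ are thus disjoint and contained in $2\mathcal E$. Comparing volumes gives $N\le2^n\prod_i\lambda_i^{1/2}\le\prod_i\lambda_i^{3/2}\le e^{3\gamma_T}$. (If $n=0$, then $N=1$.)

If $\|\phi(x)-\phi(x')\|\le C\|x-x'\|^a$, then $Z$ is $(\alpha/C)^{1/a}$-separated in a bounded subset of $\mathbb R^d$. Since $\alpha\ge T^{-1/2}$, we get $\log N=O(\log T)$. □

**Proof of Lemma 3.** Lift $\pi^\circ$ to $\mathcal Y$ by pairing each atom with a point of $Z$, and let $p^\circ$ be the resulting $Z$-marginal.

*Existence and potential.* The attainable pairs $(p,\pi(\mathbf c_n))$ form the convex hull of a compact set in an affine space of dimension $N-1+m$. So each is attained with at most $N+m$ atoms, and the admissible marginals form a compact convex set. This set contains $p^\circ$.

If $\mathrm{KL}(p^\circ\|w_n)<\infty$, a minimizer $p_n$ with finite divergence exists. The Pythagorean inequality for projection onto a convex set (Csiszár, 1975) states that

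$$\mathrm{KL}(p^\circ\|p_n)+\mathrm{KL}(p_n\|w_n)\le\mathrm{KL}(p^\circ\|w_n).$$

Since $M_n>0$, the update and Jensen's inequality give

$$\begin{aligned}\mathrm{KL}(p^\circ\|w_{n+1})&=\mathrm{KL}(p^\circ\|p_n)+p^\circ(\log(1/M_n))+\log p_n(M_n)\\&\le\mathrm{KL}(p^\circ\|w_n)+\log p^\circ(1/M_n)+\log p_n(M_n).\end{aligned}$$

As $\mathrm{KL}(p^\circ\|w_1)\le\log N$, induction shows that all proposals exist on every path, and that

$$0\le\log N+\sum_{r\le n}\big[\log p^\circ(1/M_r)+\log p_r(M_r)\big].\tag{4}$$

*One step.* Condition on $\mathcal G_n$ and drop the index. With $\Sigma=\pi(\phi\otimes\phi)$,

$$\mathbb E\hat f(z)=\langle\phi(z),A^{-1}\Sigma f\rangle=f(z)-T^{-1}\langle\phi(z),A^{-1}f\rangle.$$

Using $A^{-1}\preceq TI$ and $\Sigma\preceq A$, we obtain

$$|\mathbb E\hat f(z)-f(z)|\le B\sqrt{s(z)/T},\qquad \mathbb E\hat f(z)^2\le\bar B^2s(z).$$

The function $h$ satisfies $h(v)\le1+v+v^2/2$ and $1/h(v)=h(-v)$. Hence $\mathbb Eh(\pm\eta\hat f(z))\le1\pm\eta f(z)+\xi(z)$. We claim that

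$$\mathbb E[1/M(z)]\le1-\eta f(z),\qquad \mathbb EM(z)\le1+\eta f(z)+6\xi(z).\tag{5}$$

Recall that $|\eta f|\le1/2$. If $\xi>1$, then $M=2$ and both inequalities are immediate. If $\xi\le1$, they follow from $1-\eta f+\xi\le(1+2\xi)(1-\eta f)$ and $2\xi(1+\eta f+\xi)\le5\xi$, respectively.

For $(x,z)\in\mathcal Y$ we have $\sqrt{s(z)}\le\|\phi(x)\|_{A^{-1}}+\alpha\sqrt T$. Minkowski's inequality and (3) give $p(s)\le(\sqrt3+6)^2\gamma_T\le60\gamma_T$. Therefore

$$6p(\xi)\le47\eta B\sqrt{\gamma_T/T}+180\eta^2\bar B^2\gamma_T.\tag{6}$$

*Concentration.* By (5) and Hoeffding's lemma, each of the variables

$$p^\circ(1/M_r)\,e^{\eta p^\circ(f)},\qquad p_r(M_r)\,e^{-\eta p_r(f)-6p_r(\xi_r)},\qquad e^{\eta(\pi_r(f)-f(x_r))-\eta^2B^2/2}$$

has conditional mean at most one given $\mathcal G_r$. Their running products are three nonnegative supermartingales. By Ville's inequality, all three stay below $1/\delta'$ forever with probability at least $1-3\delta'$. On this event, (4) gives

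$$\eta\sum_{r\le n}[p^\circ(f)-p_r(f)+\pi_r(f)-f(x_r)]\le\log N+3\log\frac1{\delta'}+\sum_{r\le n}\Big[6p_r(\xi_r)+\frac{\eta^2B^2}2\Big].$$

Finally, $|p^\circ(f)-\pi^\circ(f)|$ and $|p_r(f)-\pi_r(f)|$ are each at most $B\alpha=6B\sqrt{\gamma_T/T}$. Inserting (6) and using $B^2/2\le\bar B^2\gamma_T$ proves the lemma. □

### A.2 Constraint Violation

We prove Theorem 1 and Corollary 1 together. For the theorem, let $\pi^\circ=\pi^*$. For the corollary, take $\pi^0$ finitely supported by Carathéodory's theorem, and let $\pi^\circ=(1-\theta/\rho)\pi^*+(\theta/\rho)\pi^0$. In both cases (1) gives $\pi^\circ(\boldsymbol\ell_D+\theta\mathbf 1)\preceq0$ for every $D$, so all proposals exist.

Step 3 is well defined. If every $q^i$ has at least two atoms, the tuples of zero-mass measures on the supports form a space of dimension at least $m+1$. The $m$ equations therefore have a nonzero solution $v$. It has entries of both signs, so $a$ and $b$ are positive and finite. Each iteration removes an atom, so the loop ends within $(m+1)(N+m)$ iterations.

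Let $J_t=\sum_{i\ne i_t}q^i(\boldsymbol\ell^i)$ and $\mathbf b_t=\boldsymbol\ell^{i_t}(x_t)$, both evaluated at Step 4 of round $t$. Let $J_0=\sum_{i\le m}q^i(\boldsymbol\ell^i)$ after Step 1. By (1), every coordinate of every $J_t$ lies in $[-mG,mG]$.

At the start of round $t$, the sum $\sum_iq^i(\boldsymbol\ell^i)$ equals $J_{t-1}$ plus the term of one fresh proposal, and that term is at most $-\theta\mathbf 1$. Step 3 preserves the sum. Hence $\mathbf b_t+J_t\preceq J_{t-1}-\theta\mathbf 1$, and telescoping gives

$$\sum_{r=s}^t\mathbf b_r\preceq\big(2mG-\theta(t-s+1)\big)\mathbf 1.\tag{7}$$

Let $D_r$ be the data set behind the function $\boldsymbol\ell^{i_r}$ used in round $r$. By (1), $\mathbf g(x_r)\preceq\mathbf b_r+2G\sigma_{D_r}(x_r)\mathbf 1$. The set $D_r$ contains all earlier decisions of copy $i_r$. So the terms $\sigma_{D_r}(x_r)$ belonging to any one copy sum to at most $W_T$. Together with (7), this gives

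$$\sum_{r=s}^tg_j(x_r)\le U_T-\theta(t-s+1)\qquad\text{for all }j\text{ and }s\le t\le T.$$

This proves all the CV claims.

### A.3 Regret

Fix a copy $i$. The time at which a proposal is played can depend on its outcome, so we check the hypotheses of Lemma 3 with care.

For the analysis only, continue this copy after round $T$. Draw its pending decision from the current $q^i$. Afterwards, let it propose with $\mathbf c=0$ and draw directly from its proposals. Give it noiseless rewards in all these extra steps. Every proposal now has an outcome, and the real decisions of the copy are its first $n_i$ outcomes for some random $n_i$.

List all random draws and reward observations in chronological order, and let $(\mathcal F_u)$ be the filtration they generate. Let $\tau_n$ be the moment when copy $i$ makes its $n$-th proposal $\pi_n$. Let $\tau_n'$ be the moment when the resulting decision is played, just before its reward is observed. Both are bounded stopping times. Put $\mathcal G_n=\mathcal F_{\tau_n}$.

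An iteration of Step 3 has conditional mean increment $\frac b{a+b}av-\frac a{a+b}bv=0$. Steps 4 and 5 for other copies leave $q^i$ unchanged. An extra draw replaces $q^i$ by a point mass whose conditional mean is $q^i$. Thus $q^i$ is a bounded martingale between $\tau_n$ and $\tau_n'$. It starts at $\pi_n$ and ends at the point mass on the outcome. By optional stopping, the outcome has law $\pi_n$ given $\mathcal G_n$.

The reward conditions of Lemma 3 hold given $\mathcal F_{\tau_n'}$ by Assumption 1, and hence given $\mathcal G_n$ and the decision. The decision and its reward are $\mathcal G_{n+1}$-measurable.

So Lemma 3 applies to each of the $K=m+1$ copies with $\delta'=\delta/(3K)$. Its conclusion holds for all $n$ at once, so we may evaluate it at $n_i$. Since $\sum_in_i=T$, a union bound shows that with probability at least $1-\delta$,

$$\sum_{t=1}^T[\pi^\circ(f)-f(x_t)]\le\frac{K\Lambda_K}{\eta_K}+181\eta_K\bar B^2T\gamma_T+59B\sqrt{T\gamma_T}.\tag{8}$$

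If the second term attains the minimum in $\eta_K$, the right side equals $2\sqrt{181}\,\bar B\sqrt{KT\gamma_T\Lambda_K}+59B\sqrt{T\gamma_T}$. This is at most $\Phi_K$ because $\Lambda_K\ge3\log3$. Otherwise $K\Lambda_K>181T\gamma_T/4$, and $\Phi_K$ exceeds the trivial bound $2BT$ on the left side.

This proves Theorem 1. For Corollary 1, add $T[\pi^*(f)-\pi^\circ(f)]\le2BT\theta/\rho=2BU_T/\rho$. □

## B Proof of Theorem 2 and Lemma 1

By (1), $[\boldsymbol\ell_D(x^*)]^+=0$ for every $D$. So Lemma 3 applies to Algorithm 3 with $\pi^\circ=\delta_{x^*}$, and the calculation following (8) with $K=1$ gives the regret bound.

Every atom of a proposal satisfies $\boldsymbol\ell_D(x)\preceq0$. Hence (1) gives

$$g_j(x_t)\le2G\sigma_{t-1}(x_t)\quad\text{for all }j,t,\tag{9}$$

and so $V_T^{\rm hard}\le2GW_T$. Lemma 1 then covers every case except $\nu=d$. We prove that lemma first and treat $\nu=d$ last.

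### B.1 Proof of Lemma 1, Part 1

A Gram determinant is the product of the squared distances from each vector to the span of its predecessors. Passing to a subsequence can only increase these distances. So if $n$ indices satisfy $\sigma_{t-1}(x_t)\ge a$, the Gram matrix $\Gamma$ of the corresponding vectors $\phi_g(x_t)$ satisfies

$$\det\Gamma\ge a^{2n}.\tag{10}$$

Let $a$ be the $n$-th largest of the values $\sigma_{t-1}(x_t)$. We may assume $a\in(0,1]$. Repeat each of the corresponding $n$ points $r=\lceil e^2/a^2\rceil\le9/a^2$ times. Then

$$2\gamma^g_{nr}\ge\log\det(I+r\Gamma)\ge n\log(ra^2)\ge2n.$$

Thus $n=O((n/a^2)^\beta)$, which means $a=O(n^{-(1-\beta)/(2\beta)})$. Summing over $n$ proves the claim. □

### B.2 A Counting Lemma for Matérn Kernels

RKHS functions extend from $\mathcal X$ to $[0,1]^d$ with the same norm, and $\sigma_D$ depends only on kernel values. So we may take $\mathcal X=[0,1]^d$. We use the nested partitions into dyadic cubes, where a cube of level $l$ has side $2^{-l}$. Below, $C$ denotes constants that depend only on $k_g$ and $d$.

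The RKHS is the Sobolev space of order $\nu+d/2$, with an equivalent norm (Bull, 2011). Let $\mathcal P$ be the space of polynomials of degree less than $\nu+d/2$, and let $|u|_Q$ be the Sobolev seminorm of that order on a cube $Q$. The polynomial approximation theorem of Dupont and Scott (1980), in the scaled form of Liu (2026, Lemma 4), states that for cubes of level $l$,

$$\inf_{P\in\mathcal P}\sup_Q|u-P|\le C2^{-\nu l}|u|_Q,\qquad \sum_{Q\text{ of level }l}|u|_Q^2\le C\|u\|_{k_g}^2.$$

Let $\Pi_Q$ be the $L^2(Q)$ projection onto $\mathcal P$. Its operator norm for the supremum norm is finite and, by scaling, independent of $Q$. So there is $C_0\ge1$ such that $e_Q(u)=\sup_Q|u-\Pi_Qu|$ satisfies

$$\sum_{Q\text{ of level }l}e_Q(u)^2\le\epsilon_l^2\|u\|_{k_g}^2,\qquad \epsilon_l:=C_02^{-\nu l}.\tag{11}$$

The bounded functionals $u\mapsto(\Pi_Qu)(x)$, $x\in Q$, are represented by vectors in a subspace $E_Q$ of dimension at most $\dim\mathcal P$. By (11), $\phi_g(x)$ is within distance $\epsilon_l$ of $E_Q$ for every $x\in Q$.

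For $S\subseteq[0,1]^d$, let $N_l(S)$ be the number of cubes of level $l$ that meet $S$. The next lemma is a localized, multiscale version of the determinant argument of DeVore et al. (2013).

**Lemma 4.** *For every finite sequence $(x_t)$, every set $S$ and every $L\ge0$,*

$$\#\{t:\ x_t\in S,\ \sigma_{t-1}(x_t)\ge e^2\epsilon_L\}\le C\sum_{l=0}^L(L-l+1)N_l(S).$$

*Proof.* Let $n\ge1$ be the count. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Gram matrix of these $n$ points, padded with zeros. By (10),

$$4n\le\sum_i\log(1+\lambda_i/\epsilon_L^2).\tag{12}$$

Put $d_{-1}=0$ and $d_l=N_l(S)\dim\mathcal P$ for $l\ge0$, which is a nondecreasing sequence. All $n$ feature vectors are within $\epsilon_l$ of one subspace of dimension at most $d_l$. For $l\ge0$ this subspace is the sum of the relevant $E_Q$, and for $l=-1$ it is $\{0\}$. The variational characterization of eigenvalue sums gives

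$$\sum_{i>d_l}\lambda_i\le n\epsilon_l^2\qquad(l\ge-1).$$

The indices $i>d_L$ therefore contribute at most $n$ to (12).

Now take $0\le l\le L$ and put $j=L-l+1$. There are at most $d_l$ indices with $d_{l-1}<i\le d_l$, and their eigenvalues sum to at most $n4^{\nu j}\epsilon_L^2$. By concavity, they contribute at most

$$d_l\log(1+n4^{\nu j}/d_l)\le jd_l\log(2\cdot4^\nu)+2^{-j}n.$$

Here we used $\log(1+uv)\le\log u+v$ with $u=(2\cdot4^\nu)^j\ge1$ and $v=2^{-j}n/d_l$. Summing all contributions gives $4n\le2n+\log(2\cdot4^\nu)\sum_l(L-l+1)d_l$, as required. □

**Proof of Lemma 1, Part 2.** For $S=[0,1]^d$, the bound of Lemma 4 is at most $C2^{dL}$. Let $a>0$ be the $n$-th largest of the values $\sigma_{t-1}(x_t)$, and take the least $L$ with $e^2\epsilon_L\le a$. Then $n\le C2^{dL}\le Ca^{-d/\nu}$, so $a\le Cn^{-\nu/d}$. □

### B.3 The Case $\nu=d$

By (9), applying the following lemma to $u=g_j/G$ completes the proof of Theorem 2.

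**Lemma 5.** *Let $\nu=d$ and $\|u\|_{k_g}\le1$. Every finite sequence with $u(x_t)\le2\sigma_{t-1}(x_t)$ for all $t$ satisfies $\sum_t[u(x_t)]^+\le C$.*

*Proof.* For $L\ge0$, put $a_L=2e^2\epsilon_L$ and $S_L=\{x:a_L<u(x)\le2^da_L\}$. These sets partition $\{u>0\}$. If $x_t\in S_L$, then $\sigma_{t-1}(x_t)\ge e^2\epsilon_L$. Applying Lemma 4 to each $S_L$ and writing $L=l+j$ gives

$$\sum_t[u(x_t)]^+\le C\sum_{j\ge0}(j+1)2^{-dj}F_j,\qquad F_j:=\sum_{l\ge0}2^{-dl}N_l(S_{l+j}).$$

It suffices to show that $F_j\le C(j+1)$.

Fix $j$. Call a cube of level $l$ *active* if it meets $S_{l+j}$, so that $F_j$ is the total volume of the active cubes of all levels. Call an active cube *rough* if $e_Q(u)>a_{l+j}/8$, and *smooth* otherwise.

By (11), level $l$ has at most $64\epsilon_l^2/a_{l+j}^2\le4^{dj}$ rough cubes. The total volume of the rough cubes is therefore at most

$$\sum_{l\ge0}\min\{1,2^{d(2j-l)}\}\le2j+2.$$

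For the smooth cubes we use a bounded-overlap argument, following Liu (2026, Lemma 7). Equivalence of norms on $\mathcal P$ gives $\sup_Q|\nabla P|\le C2^l\sup_Q|P|$. So there is an integer $b\ge0$, depending only on $d$, with the following property: for every $P\in\mathcal P$, every cube $Q$ has a dyadic subcube $b$ levels finer on which $|P|\ge\frac12\sup_Q|P|$.

For a smooth cube $Q$ of level $l$, let $Q'$ be such a subcube for $P=\Pi_Qu$. Since $Q$ is active and smooth, $\sup_Q|P|\ge\frac78a_{l+j}$. Hence

$$|u|\ge\Big(\frac7{16}-\frac18\Big)a_{l+j}>\frac14a_{l+j}\quad\text{on }Q'.\tag{13}$$

Suppose that smooth cubes $Q_1,Q_2$ have levels $l_2\ge l_1+b+3$ and that $Q_1'$ meets $Q_2'$. By nesting, $Q_2\subseteq Q_1'$. Since $Q_2$ is active, it contains a point where $0<u\le2^da_{l_2+j}\le a_{l_1+j}/4$. This contradicts (13).

Every point thus lies in at most $b+3$ of the subcubes $Q'$. The smooth cubes therefore have total volume at most $2^{db}(b+3)$, and $F_j\le C(j+1)$ follows. □

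## C Proof of Theorem 3

We use two constructions. Since $\mathcal I_\rho$ contains instances with $f=0$, we have $\mathsf R\ge0$, so the constants of the two constructions can be merged. Write $x(1)$ for the first coordinate of $x$.

**The case $\omega_T=1$.** Let $\chi(x)=\exp(-\|x\|^2/(2\lambda^2))$, where $\lambda$ is the larger of the two kernel length scales. The Fourier transform of a polynomial times $\chi$ is a polynomial times $e^{-\lambda^2\|\cdot\|^2/2}$. Its square is integrable against the reciprocal of either spectral density, so such functions lie in both RKHSs.

For $a\in\{1/4,1\}$, define

$$f_a=\beta\,(x(1)-a)\chi,\qquad u_a=\beta\,(x(1)-a)^2\big(x(1)-a+\tfrac14\big)^2\chi,\qquad g_a=u_a+\kappa\rho f_a,$$

where $\kappa=4/(\beta\min_{\mathcal X}\chi)$. Choose $\beta>0$ and then $\rho_0>0$ small enough that the norm bounds hold.

Points with $x(1)=a-1/4$ have $g_a\le-\rho$, so both instances belong to $\mathcal I_\rho$. Points with $x(1)=a$ have $f_a=g_a=0$, so $f_a(x^*)\ge0$. On instance $a$ we therefore have

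$$V_T+\kappa\rho R_T\ge\sum_t[g_a(x_t)-\kappa\rho f_a(x_t)]=\sum_tu_a(x_t)\ge u_a(x_1).$$

The law of the first decision $x_1$ does not depend on $a$, and $u_{1/4}$ and $u_1$ have no common zero. Averaging over $a$ gives

$$\mathsf V+\kappa\rho\mathsf R\ge\tfrac12\min_{\mathcal X}(u_{1/4}+u_1)>0.$$

**The case $\nu<d$.** We hide a narrow bump, as in Bull (2011), but place it in the constraint. Fix a smooth $u:\mathcal X\to[0,1]$ with $u=1$ where $x(1)\le1/2$ and $u=0$ where $x(1)\ge3/4$.

Let $b_1,\dots,b_{2T}$ be rescaled translates of one smooth nonnegative bump of height one. They have width of order $T^{-1/d}$ and disjoint supports in $[0,1/2]^d$. Sobolev scaling gives $\|b_i\|_{k_g}=O(T^{\nu/d})$. Put $\epsilon=c_1T^{-\nu/d}$ and

$$f=\beta u,\qquad g^{(0)}=\epsilon-(\rho+\epsilon)(1-u),\qquad g^{(i)}=g^{(0)}-\epsilon b_i\quad(1\le i\le2T).$$

For small enough $\beta,c_1,\rho_0>0$, the norm bounds hold. Every constraint equals $-\rho$ where $x(1)\ge3/4$, so all these instances belong to $\mathcal I_\rho$.

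Run the algorithm on all the instances with the same internal randomness and the same noise. Let $Y_i=\sum_t(1-u(x_t))\ge0$ in the run on $g^{(i)}$. For $i\ge1$, the peak of $b_i$ is feasible and has the maximal reward $\beta$, so the regret of that run is $\beta Y_i$.

The run on $g^{(0)}$ visits at most $T$ of the $2T$ supports. For each unvisited support $i$, the run on $g^{(i)}$ is identical to it. Hence $\sum_{i=1}^{2T}Y_i\ge TY_0$, and taking expectations gives $\mathbb EY_0\le2\mathsf R/\beta$.

In the run on $g^{(0)}$, the constraint values sum to $\epsilon T-(\rho+\epsilon)Y_0$. Therefore

$$\mathsf V\ge\epsilon T-2(\rho+\epsilon)\mathsf R/\beta.$$

If $\mathsf R\le\beta T/4$, this gives $\mathsf V+(2/\beta)\rho\mathsf R\ge\epsilon T/2=(c_1/2)T^{1-\nu/d}$. □
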